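# An Adaptive Test for a Zero Signal under Conditionally Symmetric Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test $f=0$ in the model $y=f+\varepsilon$, $y\in\mathbb R^n$, when each error is only assumed symmetric given the previous ones. The proposed test has the prescribed level for every $n$, with no independence or moment assumption. We study its power when $f_i=F(i/n)$ for a bounded function $F$ of Hölder smoothness $s>0$, and the conditional laws of the errors obey a uniform tail bound of index $q\in[0,2]$. Here $q=2$ means bounded conditional variance, and $q=0$ only bounds a conditional quantile. For $q>0$ we determine the minimax $L_2$ rate of testing at every $s$. It is the rate for independent errors, except when $q<2$ and $q/(2+3q)<s<1/2$, where it is polynomially slower. For $q=0$ we obtain the rate when $s\ge1/2$ and its exponent when $s<1/2$. One test attains all these rates up to a power of $\log\log n$. For $0<q<2$, this factor is shown to be necessary for adaptation over intervals of the new range of $s$.

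*Key words:* adaptive test, conditional symmetry, heavy tails, minimax hypothesis testing, supermartingale.

*Mathematics Subject Classification:* 62G10, 62G08.

## 1. Introduction

Let $y=f+\varepsilon$ be an observed vector of $\mathbb R^n$, with $f$ deterministic and unknown. We want a nonasymptotic test of $H_0: f=0$ against $H_1: f\ne0$. Our only standing assumption is

**(S)** for every $i$, the law of $\varepsilon_i$ given $\varepsilon_1,\dots,\varepsilon_{i-1}$ is symmetric about zero.

Thus the scale and shape of an error may depend on the past, and moments need not exist.

The main example is regression, $f_i=F(i/n)$, with $F$ of Hölder smoothness $s$. For Gaussian errors and $s>1/4$, the minimax $L_2$ rate of testing is $n^{-2s/(1+4s)}$. When $s$ is unknown it becomes $(\sqrt{\log\log n}/n)^{2s/(1+4s)}$; see Ingster (1993), Spokoiny (1996), Baraud *et al.* (2003) and Gayraud and Pouet (2005).

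The closest earlier work is Durot and Rozenholc (2006). Their test has a nonasymptotic level for *independent* symmetric errors. It reaches the adaptive rate for $s>1/4$ under a Bernstein condition on the $\varepsilon_i^2$, and for $s\ge1/4+1/p$ under bounded moments of order $2p\ge4$. Rohde (2008) also obtains an exact adaptive test for independent symmetric errors, with separation in the supremum norm. The rate-optimal tests of Guerre and Lavergne (2005) and, for dynamic models, Guay and Guerre (2006) have an asymptotic level and require moments. Coudin and Dufour (2009) give exact sign tests under dependence, for linear models. Marteau and Sapatinas (2016) show that arbitrary dependence can make testing as slow as estimation.

We remove the independence assumption of Durot and Rozenholc, and replace their moment conditions by a uniform bound of index $q\in[0,2]$ on the conditional tails. For bounded Hölder functions and $q>0$, we prove that the minimax rate is $n^{-\psi(s,q)}$, where

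$$
\psi(s,q)=\begin{cases}
s, & s\le \dfrac q{2+3q},\\[2mm]
\dfrac{2s}{1+4s}\Big(1-\big(\tfrac12-s\big)\dfrac{2-q}{2+q}\Big), & \dfrac q{2+3q}<s<\dfrac12,\\[2mm]
\dfrac{2s}{1+4s}, & s\ge\dfrac12 .
\end{cases}\tag{1}
$$

For $q=0$ the upper bound still holds. It is sharp for $s\ge1/2$, and its exponent is sharp for $s<1/2$. For independent errors the exponent is $\psi(s,2)$, whatever $q$.

A single test attains all these rates up to a power of $\log\log n$. In particular it has the Gaussian adaptive rate in each of the following cases:

- $s>1/4$, with dependent errors of bounded conditional variance;
- $s\ge1/2$, with dependent errors and only a bounded conditional quantile;
- $s>1/4$, with independent errors and only a bounded quantile.

The middle line of (1) shows that dependence and infinite variance together have a cost for rough signals, although neither has a cost alone. To our knowledge this regime is new.

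Section 2 defines the test and gives its level, and Section 3 describes a default implementation. Section 4 contains a nonasymptotic bound on the power. Rates and lower bounds are in Section 5, and all proofs are in Section 6.

## 2. The Testing Procedure

Fix $\alpha\in(0,1)$.

*Notation:*

- $E_i$ is the conditional expectation given $\varepsilon_1,\dots,\varepsilon_{i-1}$.
- $\|\cdot\|_n$ is the Euclidean norm of $\mathbb R^n$, and $\|\cdot\|_2$ is the norm of $L_2[0,1]$.
- For a partition $m$ of $\{1,\dots,n\}$, $D_m$ is the number of cells and $e(i)$ is the cell containing $i$.
- $\Pi_m$ is the orthogonal projector onto the vectors that are constant on each cell and vanish on the one-point cells.
- $(\nabla f)_i=f_{i+1}-f_i$, with $f_{n+1}=0$.

The idea is to predict each observation from the earlier ones in its cell, and to reject when the predictions succeed. Heavy tails require a bounded transformation of the observations. This multiplies the signal by a factor that depends on the past, and may therefore be correlated with the prediction. To remove that factor we use the identity

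$$
\sin(y_i/b)=\tan(f_i/b)\cos(y_i/b)+\frac{\sin(\varepsilon_i/b)}{\cos(f_i/b)}.\tag{2}
$$

The last term is conditionally centered, so the signal appears multiplied by the *observable* quantity $\cos(y_i/b)$. We pass the missing fraction $1-\cos(y_i/b)$ of the prediction on to the next observation.

A *configuration* $\gamma=(m,a,b,\lambda,\theta)$ consists of a partition $m$, two scales $0<a\le b$, a number $\lambda>0$ and a switch $\theta\in\{0,1\}$. Set

$$
h_i=\frac1{|e(i)|}\sum_{j\in e(i),\,j<i}a\sin(y_j/a),\qquad X_i=b\sin(y_i/b),
$$

$$
H_1=0,\qquad H_{i+1}=h_{i+1}+\theta\,\big(1-\cos(y_i/b)\big)H_i,
$$

$$
W_\gamma=\sum_{i=1}^nH_iX_i,\qquad V_\gamma=\sum_{i=1}^nH_i^2X_i^2 .
$$

Given a finite collection $\Gamma$ of configurations and positive numbers $\alpha_\gamma$ with sum $\alpha$, we reject $H_0$ when

$$
\max_{\gamma\in\Gamma}\Big\{\lambda W_\gamma-\frac{\lambda^2}2V_\gamma-\log\frac1{\alpha_\gamma}\Big\}\ge0.\tag{3}
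$$

**Theorem 1.** *Under (S) and $H_0$, the event (3) has probability at most $\alpha$.*

*Remarks.*

- Aggregation over partitions follows Baraud *et al.* (2003) and Durot and Rozenholc (2006). The calibration uses the exponential supermartingale for conditionally symmetric variables; see de la Peña (1999) and Ramdas *et al.* (2020).
- Sine estimating functions for symmetric location models are known; see for instance Labouriau (2026). The recursion for $H_i$ is akin to Efron's (1967) redistribution to the right of the mass of censored data.

## 3. Practical Implementation

The *dyadic test* uses equal weights $\alpha_\gamma$ and all configurations of the following form:

- $m$ consists of blocks of $\ell$ consecutive indices, the last one possibly shorter, where $\ell\in[2,n]$ is a power of two;
- $a\le b$ and $\lambda$ are powers of two in $[n^{-2},n^2]$;
- $\theta\in\{0,1\}$.

There are $O(\log^4n)$ configurations, so $\log(1/\alpha_\gamma)=O(\log\log n)$. The pair $(W_\gamma,V_\gamma)$ is computed in one pass and does not depend on $\lambda$. The test therefore takes $O(n\log^3n)$ operations and needs no simulation. We have not optimized its constants.

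## 4. Power

Fix $\beta\in(0,1)$. The size of the observations is measured by the nonincreasing function

$$
\omega(t)=\max_{1\le i\le n}\Big\{\operatorname{ess\,sup}E_i\min\Big(1,\frac{\varepsilon_i^2}{t^2}\Big)+\frac{f_i^2}{t^2}\Big\}.
$$

Call $\gamma$ *admissible* if $\omega(a)\le1/16$, $\lambda b^2\omega(b)\le\beta/1200$, and either $\theta=1$ or the errors are independent.

**Theorem 2.** *Assume (S). For $\gamma\in\Gamma$ let $\kappa_\gamma=\omega(b)\|\nabla f\|_n/\beta$ and*

$$
\Delta(\gamma,f)=\|f-\Pi_mf\|_n^2+\frac{1+\log(1/\alpha_\gamma)}\lambda+\frac{a^2}\beta\big(1+\lambda b^2\omega(b)D_m\big)+\theta\big(a\sqrt{D_m}\,\kappa_\gamma+\kappa_\gamma^2\big).
$$

*There is an absolute constant $A$ such that (3) has probability at least $1-\beta$ whenever $\|f\|_n^2\ge A\,\Delta(\gamma,f)$ for some admissible $\gamma\in\Gamma$.*

For comparison, suppose that the errors are independent, $E\varepsilon_i^2\le\mu$ and $|f_i|\le L$. Write $x=1+\log(1/\alpha_\gamma)$, and take $\theta=0$, $a^2=b^2=16(\mu+L^2)$ and $\lambda a^2=\min(\beta/75,\sqrt{\beta x/D_m})$. Then $\Delta$ is at most a constant times

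$$
\|f-\Pi_mf\|_n^2+(\mu+L^2)\big(\sqrt{D_mx/\beta}+x/\beta\big).
$$

Theorem 5 of Durot and Rozenholc (2006) needs moments of order $2p\ge4$. It also contains a factor $1+I_m^{-1/2}(D_m/\beta)^{1/p}$, where $I_m$ is the smallest size of a cell with at least two points. That factor causes their restriction $s\ge1/4+1/p$, and it is absent here. On the other hand, our dependence on $\beta$ is cruder than in their bound under the Bernstein condition.

The last term of $\Delta$ is the price of dependence. It involves only the increments of $f$ between consecutive indices.

## 5. Rate of Testing

Let $f_i=F(i/n)$. For $s,R,L>0$ and $d=\lceil s\rceil-1$, let $\mathcal H(s,R,L)$ be the class of functions on $[0,1]$ with $|F|\le L$ and

$$
|F^{(d)}(t)-F^{(d)}(t')|\le R|t-t'|^{s-d}.
$$

For $q\in[0,2]$ and $\sigma>0$, consider the condition

**(T$_q$)** $\quad E_i\min(1,\varepsilon_i^2/t^2)\le\frac1{32}(\sigma/t)^q$ almost surely, for all $i$ and all $t\ge\sigma$.

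It becomes weaker as $q$ decreases.

- For $q=2$ it means $E_i\varepsilon_i^2\le\sigma^2/32$.
- For $0<q<2$ it holds, with a suitable $\sigma$, when the conditional tails are uniformly $O(t^{-q})$. An example is i.i.d. symmetric $q$-stable variables multiplied by bounded functions of the past.
- For $q=0$ it holds when $|\varepsilon_i|>\sigma/8$ has conditional probability at most $1/64$.

Errors with unbounded conditional scale are covered by Theorem 1 but not by this section.

Put $\delta=\sigma+6L$ and $\nu=(2-q)/(2+q)$. For $x\ge1$ define

$$
\Lambda=\sqrt x\,\Big(1\vee\frac{Rn^{1/2-s}}{\delta\sqrt x}\Big)^{\nu},\qquad
\rho_n(s,x)=Rn^{-s}\vee R^{\frac1{1+4s}}\Big(\frac{\delta^2\Lambda}n\Big)^{\frac{2s}{1+4s}}.\tag{4}
$$

Then $\rho_n(s,1)\asymp n^{-\psi(s,q)}$ and $\rho_n(s,x)\le x^{s/(1+4s)}\rho_n(s,1)$.

**Corollary 1.** *Assume (S) and (T$_q$) for some $q\in[0,2]$, and let $F\in\mathcal H(s,R,L)$. There is $C$, depending only on $\alpha,\beta,s$, such that the following holds for all $n\ge n_0(\alpha,\beta,s,R,L,\sigma,q)$.*

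1. *The dyadic test has power at least $1-\beta$ whenever $\|F\|_2\ge C\rho_n(s,\log\log n)$.*
2. *The test based on one configuration, chosen from $n,s,R,L,\sigma,q$, has power at least $1-\beta$ whenever $\|F\|_2\ge C\rho_n(s,1)$.*
3. *For independent errors, both statements hold with $\nu$ replaced by $0$ in (4). The dyadic test is unchanged.*

These rates cannot be improved, even if the level is only required for i.i.d. errors.

**Theorem 3.** *Let $\alpha+\beta<1$, $R,L,\sigma>0$ and $q\in[0,2]$. In each case below there is $c>0$ such that, for all large $n$, the following holds. Every test that has level $\alpha$ for all i.i.d. symmetric errors satisfying (T$_q$) has power less than $1-\beta$ for some errors satisfying (S) and (T$_q$), and some $F$ as specified.*

1. *For any $s>0$: $F\in\mathcal H(s,R,L)$ and $\|F\|_2\ge cn^{-\psi(s,2)}$. Here the errors can be taken i.i.d. Gaussian.*
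2. *For $q>0$ and any $s>0$: $F\in\mathcal H(s,R,L)$ and $\|F\|_2\ge cn^{-\psi(s,q)}$.*
3. *For $0<q<2$ and $q/(2+3q)<s_0<s_1<1/2$: $F\in\mathcal H(s,R,L)$ and $\|F\|_2\ge c\rho_n(s,\log\log n)$, for some $s\in[s_0,s_1]$.*

Thus $n^{-\psi(s,q)}$ is the minimax rate for $q>0$, and $n^{-\psi(s,2)}$ is the minimax rate for independent errors. By part 3, the dyadic test pays exactly the necessary price for adaptation in the intermediate regime. In the classical regime, the need for the iterated logarithm is the Gaussian result recalled in the introduction.

One gap remains. For $q=0$ and $s<1/2$, part 2 applied with $q\downarrow0$ shows that the exponent $\psi(s,0)$ is optimal, but we do not exclude a gain by a factor $n^{o(1)}$.

## 6. Proofs

The three lemmas used below are proved in Section 6.5.

### 6.1. Proof of Theorem 1

Under $H_0$, $H_i$ is a function of $\varepsilon_1,\dots,\varepsilon_{i-1}$ and $X_i$ is conditionally symmetric. Hence

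$$
E_i\,e^{\lambda H_iX_i-\lambda^2H_i^2X_i^2/2}=E_i\big[\cosh(\lambda H_iX_i)\,e^{-\lambda^2H_i^2X_i^2/2}\big]\le1 .
$$

So $E\exp(\lambda W_\gamma-\lambda^2V_\gamma/2)\le1$. Markov's inequality and a union bound over $\Gamma$ give the result. ∎

### 6.2. Proof of Theorem 2

Fix an admissible $\gamma$ and drop it from the notation. Put $M^2=a^2D_m+\|f\|_n^2$. Admissibility gives $|f_i|\le a/4\le b/4$.

**Lemma 1.** *For $t\in\{a,b\}$ we have $E_i[t\sin(y_i/t)]=u_i(t)f_i$ with $u_i(t)\in[7/8,1]$, and*

$$
E_i[1-\cos(y_i/t)]\le2\omega(t),\qquad E_i\sin^2(y_i/t)\le2\omega(t).
$$

*Moreover $\sum_iEH_i^2\le8M^2$.*

*Decomposition of $W$.* Suppose first that $\theta=1$. Put $g_i=b\tan(f_i/b)$ and $\xi_i=b\sin(\varepsilon_i/b)/\cos(f_i/b)$, so that $X_i=g_i\cos(y_i/b)+\xi_i$ by (2). Let $G_i=(1-\cos(y_i/b))H_i$, $G_0=0$ and $g_{n+1}=0$. The recursion gives

$$
H_i\cos(y_i/b)=h_i+G_{i-1}-G_i .
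$$

Summation by parts then yields

$$
W=\sum_ig_ih_i+N_2+\theta B,\qquad N_2=\sum_iH_i\xi_i,\qquad B=\sum_iG_i(g_{i+1}-g_i).\tag{5}
$$

If $\theta=0$, the errors are independent and $H_i=h_i$. Then (5) holds with $g_i=EX_i$ and $\xi_i=X_i-g_i$.

In both cases $g_i$ is deterministic and equals $f_i$ times a number in $[7/8,17/16]$. Also $E_i\xi_i=0$ and $E_i\xi_i^2\le2b^2\omega(b)$. For $\theta=1$ we have in addition $|g_{i+1}-g_i|\le2|f_{i+1}-f_i|$. Lemma 1 and the Cauchy–Schwarz inequality therefore give

$$
EN_2^2\le16b^2\omega(b)M^2,\qquad EV\le16b^2\omega(b)M^2,\qquad \theta E|B|\le12\,\omega(b)M\|\nabla f\|_n.\tag{6}
$$

*The main term.* Write $a\sin(y_j/a)=u_j(a)f_j+\xi_j'$, where $E_j\xi'_j=0$ and $E_j\xi_j'^2\le a^2$. Then $\sum_ig_ih_i=S+N_1$, with

$$
S=\sum_{e\in m}\frac1{|e|}\sum_{\substack{i,j\in e\\ j<i}}g_iu_j(a)f_j,\qquad
N_1=\sum_j\frac{\xi'_j}{|e(j)|}\sum_{\substack{i\in e(j)\\ i>j}}g_i .
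$$

Orthogonality of the $\xi'_j$ and the Cauchy–Schwarz inequality give

$$
EN_1^2\le a^2\|g\|_n^2\le2a^2\|f\|_n^2.\tag{7}
$$

Next, $|g_iu_j(a)f_j-f_if_j|\le|f_if_j|/4$, and

$$
\sum_e\frac1{|e|}\sum_{j<i}f_if_j\ge\frac12\|\Pi_mf\|_n^2-\frac14\|f\|_n^2,\qquad
\sum_e\frac1{|e|}\sum_{j<i}|f_if_j|\le\frac12\|f\|_n^2 .
$$

Hence, almost surely,

$$
S\ge\tfrac18\|f\|_n^2-\tfrac12\|f-\Pi_mf\|_n^2.\tag{8}
$$

*Conclusion.* Let $U=\lambda b^2\omega(b)M^2/\beta$. Apply Markov's inequality at level $\beta/4$ to each of the four bounds in (6) and (7). With probability at least $1-\beta$,

$$
|N_1|\le a\|f\|_n\sqrt{8/\beta},\qquad |N_2|\le8\sqrt{U/\lambda}\le4U+\frac4\lambda,\qquad \frac{\lambda V}2\le32U,\qquad \theta|B|\le48\theta\kappa M .
$$

By admissibility and the inequality $vw\le v^2/32+8w^2$,

$$
36U\le\frac{\|f\|_n^2}{32}+\frac{36\lambda a^2b^2\omega(b)D_m}\beta,\qquad
a\|f\|_n\sqrt{8/\beta}\le\frac{\|f\|_n^2}{32}+\frac{64a^2}\beta,
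$$

$$
48\kappa M\le48\kappa a\sqrt{D_m}+\frac{\|f\|_n^2}{32}+8(48\kappa)^2 .
$$

Combining these bounds with (5) and (8), we get, on the same event,

$$
W-\frac\lambda2V-\frac1\lambda\log\frac1{\alpha_\gamma}\ge\frac{\|f\|_n^2}{32}-A'\Delta(\gamma,f)
$$

for an absolute constant $A'$. Take $A=32A'$. ∎

### 6.3. Proof of Corollary 1

**Lemma 2.** *Let $F\in\mathcal H(s,R,L)$ and let $m$ be the partition into blocks of length $\ell$. Suppose that $\ell/n\le t_0\le1$ and $Rt_0^s\le\|F\|_2$. There is $C_s$, depending only on $s$, such that with $\vartheta=C_s(\ell/(nt_0))^{s\wedge1}$,*

$$
\|f\|_n\ge(1-\vartheta)\sqrt n\|F\|_2,\qquad \|f-\Pi_mf\|_n\le\vartheta\sqrt n\|F\|_2+L .
$$

*If $s>1$, every $F\in\mathcal H(s,R,L)$ satisfies $\sup|F'|\le C_s(R+L)$.*

Let $x=\log\log n$ for the dyadic test and $x=1$ for a single configuration. In both cases $1+\log(1/\alpha_\gamma)\le C_\alpha x$. Write $\rho=\rho_n(s,x)$ and $G=Rn^{1/2-s}/\delta$. Set

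$$
k=(R/\rho)^{1/s}=n\wedge\Big(\frac{nR^2}{\delta^2\Lambda}\Big)^{2/(1+4s)}.
$$

Then $n\rho^2\ge\delta^2\Lambda\sqrt k$. Since $\Lambda\le\sqrt x+G$ and $(1/2-s)(2+4s)=1-4s^2<1$, we have $\Lambda^{2+4s}=o(n)$. It follows that $k\to\infty$ and $\Lambda=o(\sqrt k)$.

In parts 1 and 2, take $\theta=1$ and $u=(1\vee G/\sqrt x)^{2/(2+q)}$, so that $u^{-q}G\le\Lambda$. In part 3, take $\theta=0$ and $u=1$. In all cases $\Lambda=\sqrt x\,u^{1-q/2}$.

Let $\ell,a,b,\lambda$ be the smallest powers of two that are at least, respectively,

$$
\frac{2n}k,\qquad\delta,\qquad u\delta,\qquad\frac x{\delta^2\Lambda\sqrt k}.
$$

For large $n$ this configuration belongs to the dyadic collection, and $D_m\le k$.

By (T$_q$) and $|F|\le\delta/6$, we have $\omega(t)\le(\delta/t)^q/16$ for $t\ge\delta$. Hence

$$
\omega(a)\le\frac1{16},\qquad b^2\omega(b)\le\frac{\delta^2\Lambda^2}{4x},\qquad \lambda b^2\omega(b)\le\frac\Lambda{2\sqrt k}\to0,
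$$

and the configuration is admissible for large $n$.

We also have $\|\nabla f\|_n\le\delta(G+1)$ for large $n$. This follows from the Hölder condition if $s\le1$, and from the last assertion of Lemma 2 if $s>1$. So $\theta\kappa_\gamma\le\delta\Lambda/\beta$, and

$$
\Delta(\gamma,f)\le\|f-\Pi_mf\|_n^2+C_{\alpha,\beta}\,\delta^2\Lambda\sqrt k\le\|f-\Pi_mf\|_n^2+C_{\alpha,\beta}\,n\rho^2 .
$$

Suppose now that $\|F\|_2\ge C\rho$, with $C\ge4^s$. For large $n$, Lemma 2 applies with $t_0=C^{1/s}/k$ and gives $\vartheta\le C_s(4C^{-1/s})^{s\wedge1}$. Since $L^2\le n\rho^2$,

$$
\Delta(\gamma,f)\le\Big(2\vartheta^2+\frac{2+C_{\alpha,\beta}}{C^2}\Big)n\|F\|_2^2 .
$$

For $C$ large enough, $\vartheta\le1/2$ and $A\Delta(\gamma,f)\le n\|F\|_2^2/4\le\|f\|_n^2$. Theorem 2 concludes. ∎

### 6.4. Proof of Theorem 3

It suffices to find a mixture of the alternatives in question whose total variation distance to an i.i.d. null law satisfying (S) and (T$_q$) is less than $1-\alpha-\beta$.

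We use random bumps, as in Ingster (1993). Hiding bumps of width $1/n$ in an unknown noise law is also a familiar device; compare Kotekal and Kundu (2023). The averaging over smoothness levels in part 3 follows Spokoiny (1996). The additional ingredient is Lemma 3.

Let $\phi$ be a smooth function supported in $[-1/4,1/4]$, with $0\le\phi\le\phi(0)=1$. For independent uniform signs $\zeta_j,\eta_i$, put

$$
F_1(t)=\rho\sum_{j=1}^k\zeta_j\phi(kt-j+\tfrac12),\qquad F_2(t)=\tau\sum_{i=1}^n\eta_i\phi(nt-i),
$$

$$
\rho=c_2c_0k^{-s},\qquad \tau=c_0n^{-s}.
$$

Here $c_0$ is small enough that $F_1,F_2\in\mathcal H(s,R/2,L/2)$ for all $c_2\in(0,1]$. It can be chosen independently of $s$ for $s\le1$. We have $\|F_1\|_2\asymp\rho$ and $\|F_2\|_2\asymp\tau$. The $j$th *cell* is $\{i:(j-1)/k<i/n\le j/k\}$.

**Part 1.** Take i.i.d. $\mathcal N(0,\sigma^2/64)$ errors.

If $s\le1/4$, take $F=F_2$. Under the mixture the $y_i$ are i.i.d. and symmetric, with variance at most $\sigma^2/32$ for large $n$. So the mixture is itself a null law.

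If $s>1/4$, take $F=F_1$ and $k=\lceil n^{2/(1+4s)}\rceil$. The $\chi^2$ divergence between the mixture and the Gaussian null satisfies

$$
1+\chi^2=\prod_{j=1}^k\cosh\Big(\frac{64}{\sigma^2}\sum_{i\in\text{cell }j}f_i^2\Big)\le\exp(Cn^2\rho^4/k)\le\exp(C'c_2^4).
$$

It remains to choose $c_2$ small.

**Parts 2 and 3.** Part 1 covers part 2 unless $0<q<2$ and $q/(2+3q)<s<1/2$, which we now assume. Rescaling the observations only changes $R,L,\sigma$, so we may suppose that $\sigma^q\ge128/(2-q)$. Let

$$
r(t)=\tfrac q2(1+|t|)^{-1-q}.
$$

Since $\int\min(1,v^2/t^2)\,r(v)\,dv\le2t^{-q}/(2-q)$, any errors with even conditional densities bounded by $2r$ satisfy (S) and (T$_q$).

Let $\mathsf S_z$ be the shift, $\mathsf S_z\varphi=\varphi(\cdot-z)$. Put

$$
\mathsf C_z=\tfrac12(\mathsf S_z+\mathsf S_{-z}),\qquad \mathsf D_z=\tfrac12(\mathsf S_z-\mathsf S_{-z}).
$$

Let $\mathsf A_z$ be convolution with the uniform law on $[-z,z]$. Fix an even Lipschitz probability density $\pi$ that is constant on $[-1,1]$ and zero outside $[-2,2]$, and let $\pi_T=\pi(\cdot/T)/T$.

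**Lemma 3.** *There are $c_1\in(0,1/2)$ and $C$, depending only on $q$, with the following property. Let $\mathsf K=\mathsf C_\tau\mathsf A_\tau\mathsf K'$, where $\mathsf K$ and $\mathsf K'$ are convolutions with even probability measures on $[-c_1,c_1]$. Suppose that*

$$
0<\tau\le c_1,\quad 0\le z\le c_1,\quad z^2\le c_1\tau,\quad|\mu|\le1,\quad T\ge2,\quad|\mu|zT^q\le c_1\tau .
$$

*Put $v=\mu\,\mathsf K\mathsf D_z\pi_T/\mathsf Kr$ and $g=(1+v)\mathsf Kr$. Then there are even probability densities $p_{\zeta,\eta}\le2r$, for $\zeta,\eta=\pm1$, such that*

$$
\frac12\sum_{\eta=\pm1}p_{\zeta,\eta}(\cdot-\zeta z-\eta\tau)=g+(\zeta-\mu)\mathsf K\mathsf D_zr.\tag{9}
$$

*The function $v$ is odd and vanishes outside $\{T-1\le|t|\le2T+1\}$. Moreover*

$$
|v|\le\tfrac12,\qquad\int v^2\,\mathsf Kr\le C\mu^2z^2T^{q-2},\qquad|\mathsf K\mathsf D_zr|\le Czg,\qquad \mathsf Kr\le2r .
$$

If $\zeta$ has mean $\mu$, the right side of (9) averages to $g$, which is asymmetric only at distance about $T$ from the origin. The lemma thus uses the fine signs $\eta$ to move the evidence about $\zeta$ into the tails.

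*Choice of parameters.* For part 2, let $N=1$, $x=1$, $B=\infty$, and use the given value of $s$. For part 3, let $N=\lfloor\sqrt{\log n}\rfloor$, $x=\log\log n$, $B=\sqrt N$, and use $N$ equispaced values of $s$ from $s_0$ to $s_1$. For each value of $s$ set

$$
\Lambda_*=x^{q/(2+q)}n^{(1/2-s)\nu},\qquad k=\big\lceil(n/\Lambda_*)^{2/(1+4s)}\big\rceil,\qquad\ell=\frac nk,\qquad T_*=\Big(\frac\tau{\rho^2\sqrt\ell}\Big)^{1/q}.
$$

All estimates below are uniform in $s$, and their constants do not depend on $c_2$.

Since $s>q/(2+3q)$, $\ell$ grows at least like a positive power of $n$. So $\tau=o(\rho)$, and $F=F_1+F_2\in\mathcal H(s,R,L)$ satisfies $\|F\|_2\asymp\rho\asymp c_2\rho_n(s,x)$ for large $n$. From $\rho^2\sqrt\ell\asymp c_2^2\Lambda_*/\sqrt n$ we obtain

$$
T_*\asymp c_2^{-2/q}\Big(\frac{n^{1-2s}}x\Big)^{1/(2+q)},\qquad n\rho^4\ell\,T_*^{q-2}\asymp c_2^{2+4/q}x.\tag{10}
$$

Let $\mathsf K$ be the product of the operators $\mathsf C_\tau\mathsf A_\tau$ over the $N$ values of $s$. Its kernel is supported in an interval that shrinks to $\{0\}$. The null law $P$ is that of $n$ i.i.d. variables with density $\mathsf Kr$.

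*Construction of the errors.* Fix one value of $s$. We have $f_i=\zeta_{j(i)}z_i+\tau\eta_i$, where $j(i)$ is the cell of $i$ and $z_i\in[0,\rho]$ is deterministic. We define recursively quantities $\mu_i$ and $Z_{i-1}$ that are functions of $y_1,\dots,y_{i-1}$, starting from $Z_0=1$. At the first index of each cell, $\mu_i=0$. Put

$$
M_i=\frac{|\mu_i|}{\rho\sqrt\ell},\qquad T_i=T_*\Big(\frac{c_1}{1\vee M_i}\Big)^{1/q}.
$$

Step $i$ is called *active* if $M_j\le\log n$ and $Z_{j-1}\le B$ for all $j\le i$.

For large $n$, Lemma 3 applies at an active step with $(z,\mu,T)=(z_i,\mu_i,T_i)$. Indeed $|\mu_i|z_iT_i^q\le c_1\tau$ by the choice of $T_i$. By (10), $T_i\to\infty$ and $\rho^2\le\tau T_*^{-q}=o(\tau)$. Let $v_i$ and $g_i$ be the resulting functions. Give $\varepsilon_i$ the conditional density $p_{\zeta_{j(i)},\eta_i}$. If $i+1$ is in the same cell, put

$$
\mu_{i+1}=\mu_i+(1-\mu_i^2)\frac{\mathsf K\mathsf D_{z_i}r(y_i)}{g_i(y_i)}.\tag{11}
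$$

At an inactive step, give $\varepsilon_i$ the density $r$, put $v_i=0$, and put $\mu_{i+1}=\mu_i$ within the cell. In both cases let $Z_i=Z_{i-1}(1+v_i(y_i))$.

For fixed signs, $y_1,\dots,y_{i-1}$ are functions of the past errors. So this defines errors satisfying (S) and (T$_q$). Let $Q$ be the law of $y$ averaged over the signs.

The sign $\eta_i$ is independent of $(\zeta,y_1,\dots,y_{i-1})$. At an active step, the density of $y_i$ given these variables is therefore (9). Each $\zeta_j$ is independent of the observations preceding its cell, and (11) is Bayes' formula for (9). By induction, at every active step, $\mu_i$ is the posterior mean of $\zeta_{j(i)}$. In particular $|\mu_i|\le1$, and the $Q$-density of $y_i$ given the past is $g_i$.

*Comparison with the null law.* Since each $v_i$ is odd, $\tilde Q=Z_n\cdot P$ is a probability measure. It agrees with $Q$ on the event that all steps are active. Thus

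$$
\mathrm{TV}(Q,\tilde Q)\le\tilde Q\big(\max_iM_i>\log n\big)+\tilde Q(Z_n>B).\tag{12}
$$

Under $\tilde Q$, the sequence $(\mu_i)$ is a martingale within each cell, because $\int\mathsf K\mathsf D_zr=0$. It has at most $2\ell$ increments, each bounded by $C\rho$. Azuma's inequality gives $\tilde Q(M_i>t)\le2e^{-t^2/C}$. So the first term of (12) tends to zero, and the $M_i$ have bounded moments of every order.

By $\log(1+v)\le v$, Lemma 3 and (10),

$$
\mathrm{KL}(\tilde Q,P)\le\sum_iE_{\tilde Q}\int v_i^2\,\mathsf Kr\le Cn\rho^4\ell\,T_*^{q-2}\max_iE_{\tilde Q}(1\vee M_i)^{(2+q)/q}\le Cc_2^2x.\tag{13}
$$

In part 2, $B=\infty$ and $x=1$. Then (12), (13) and Pinsker's inequality give $\mathrm{TV}(Q,P)\le Cc_2+o(1)$. Taking $c_2$ small proves part 2.

In part 3, we use $E_{\tilde Q}(\log Z_n)_-=E_P[Z_n(\log Z_n)_-]\le1$ and $\log B\sim x/4$. By (13) and Markov's inequality,

$$
\tilde Q(Z_n>B)\le\frac{Cc_2^2x+1}{\log B}\le C'c_2^2+o(1).\tag{14}
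$$

Now index the $N$ constructions by $l$. Whatever the past, $v_i^{(l)}$ is supported in

$$
\big\{T_*^{(l)}(c_1/\log n)^{1/q}-1\le|t|\le2T_*^{(l)}+1\big\}.
$$

By (10), consecutive values of $T_*^{(l)}$ differ by a factor at least $\exp(c\sqrt{\log n})$. These sets are therefore disjoint for large $n$. For $l\ne l'$ we get

$$
\int(1+v_i^{(l)})(1+v_i^{(l')})\,\mathsf Kr=1,
$$

and hence $E_P[Z_n^{(l)}Z_n^{(l')}]=1$. The stopping rule ensures $Z_n^{(l)}\le2B$, so $E_P[(Z_n^{(l)})^2]\le2B$. It follows that

$$
\chi^2\Big(\frac1N\sum_l\tilde Q^{(l)},P\Big)\le\frac{2B}N\to0 .
$$

With (12) and (14), this gives $\mathrm{TV}(N^{-1}\sum_lQ^{(l)},P)\le C'c_2^2+o(1)$. Taking $c_2$ small proves part 3. ∎

### 6.5. Proof of the Lemmas

*Proof of Lemma 1.* Let $\varphi=E_i\cos(\varepsilon_i/t)$. Then $1-\varphi\le2E_i\min(1,\varepsilon_i^2/t^2)$. By (S),

$$
E_i\sin(y_i/t)=\varphi\sin(f_i/t),\qquad E_i\cos(y_i/t)=\varphi\cos(f_i/t).
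$$

The first two assertions follow from $\sin(w)/w\ge1-w^2/6$, $\cos w\ge1-w^2/2$ and $\omega(t)\le1/16$. The third follows from $|\sin(y_i/t)|\le|f_i|/t+\min(1,|\varepsilon_i|/t)$.

Split $h_i$ into its martingale part and its drift. This gives

$$
Eh_i^2\le\frac2{|e(i)|}\Big(a^2+\sum_{j\in e(i)}f_j^2\Big),
$$

so $\sum_iEh_i^2\le2M^2$. Next, $E_i(1-\cos(y_i/b))^2\le4\omega(b)\le1/4$. Hence $EH_{i+1}^2\le2Eh_{i+1}^2+\frac12EH_i^2$. Summing over $i$ gives $\sum_iEH_i^2\le4\sum_iEh_i^2\le8M^2$. ∎

*Proof of Lemma 2.* Let

$$
O(t)=\sup\{|F(t')-F(t)|:t'\in[0,1],\ |t'-t|\le\ell/n\}.
$$

We first show that $\|O\|_2\le\frac12\vartheta\|F\|_2$ for a suitable $C_s$. For $s\le1$ this follows from $O\le R(\ell/n)^s$ and $Rt_0^s\le\|F\|_2$.

For $s>1$, let $I(t)=[t-t_0,t+t_0]\cap[0,1]$, whose length lies between $t_0$ and $2t_0$. On $I(t)$, the Taylor polynomial of degree $d$ at $t$ approximates $F$ within $Rt_0^s$, and its derivative approximates $F'$ within $Rt_0^{s-1}$. By equivalence of norms on polynomials of degree $d$,

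$$
\sup_{I(t)}|F'|\le\frac{C_s}{t_0}\Big[\Big(\frac1{t_0}\int_{I(t)}F^2\Big)^{1/2}+Rt_0^s\Big].
$$

This inequality holds for every $t_0\le1$, and $t_0=1$ gives the last assertion of the lemma. Now $O(t)\le(\ell/n)\sup_{I(t)}|F'|$ and $\int_0^1\int_{I(t)}F^2\,dt\le2t_0\|F\|_2^2$. The claimed bound on $\|O\|_2$ follows.

Identify a vector with the step function that equals its $i$th coordinate on $((i-1)/n,i/n]$. This divides its norm by $\sqrt n$. Let $\tilde f$ be the vector that equals, on each block, the first value of $f$ in that block. Both $f$ and $\tilde f$ are pointwise within $O$ of $F$. This gives the bound on $\|f\|_n$, and also $\|f-\tilde f\|_n\le\vartheta\sqrt n\|F\|_2$. For $\ell\ge2$, only the last block can be a singleton, so $\|f-\Pi_mf\|_n\le\|f-\tilde f\|_n+L$. For $\ell=1$ the second bound is not needed, since Section 6.3 always takes $\ell\ge2$; the lemma is to be read with $\ell\ge2$, as in Section 3. ∎

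*Proof of Lemma 3.* All the operators commute, and $\mathsf S_{\zeta z}=\mathsf C_z+\zeta\mathsf D_z$. Since $\mathsf D_z\varphi=-z(\mathsf A_z\varphi)'$, we have $z\mathsf A_z\mathsf D_\tau=\tau\mathsf A_\tau\mathsf D_z$. Define $p_{\zeta,\eta}=p+\eta w$, where

$$
p=\mathsf A_\tau\mathsf K'\big[(\mathsf C_z-\mathsf D_z^2)r+\zeta\mu\,\mathsf D_z^2(r-\pi_T)\big],
$$

$$
w=\frac z\tau\,\mathsf A_z\mathsf C_\tau\mathsf K'\big[\zeta(\mathsf C_z-1)r-\mu\,\mathsf C_z(r-\pi_T)\big].
$$

Both functions are even, $\int p=1$ and $\int w=0$. The left side of (9) equals $\mathsf S_{\zeta z}(\mathsf C_\tau p+\mathsf D_\tau w)$. Expanding the product shows that

$$
\mathsf C_\tau p+\mathsf D_\tau w=\mathsf K(\mathsf C_z-\zeta\mathsf D_z)\big[(1+\zeta\mathsf D_z)r-\mu\,\mathsf D_z(r-\pi_T)\big].
$$

As $\mathsf C_z-\zeta\mathsf D_z=\mathsf S_{-\zeta z}$, this proves (9).

We turn to the bounds. The function $\log r$ is $3$-Lipschitz, so a shift by $t\in[-1,1]$ multiplies $r$ by $1+O(|t|)$. In particular,

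$$
\mathsf Kr=(1+O(c_1))\,r,\qquad|\mathsf D_zr|+|(\mathsf C_z-1)r|\le Czr .
$$

On $[-2T-1,2T+1]$ we have $r\ge T^{-1-q}/C$. Together with $\pi_T\le C/T$ and $|\mathsf D_z\pi_T|\le Cz/T^2$, this gives

$$
\pi_T\le CT^qr,\qquad|\mathsf D_z\pi_T|\le CzT^{q-1}r .
$$

Under the assumptions of the lemma we deduce

$$
|p-r|\le Cc_1r,\qquad|w|\le C\,\frac{z^2+|\mu|zT^q}\tau\,r\le2Cc_1r,\qquad|v|\le C|\mu|zT^{q-1}\le Cc_1 .
$$

For $c_1$ small enough, it follows that $0\le p_{\zeta,\eta}\le2r$, $|v|\le1/2$, $\mathsf Kr\le2r$ and $|\mathsf K\mathsf D_zr|\le Czg$.

Finally, $\pi_T$ is even, constant on $[-T,T]$ and zero outside $[-2T,2T]$. So $v$ is odd and has the stated support. That support has length at most $CT$, whence

$$
\int v^2\,\mathsf Kr\le C\mu^2\,\frac{z^2}{T^4}\cdot T\cdot T^{1+q}=C\mu^2z^2T^{q-2}.\qquad∎
$$

## References

[1] Y. Baraud, S. Huet and B. Laurent (2003), *Adaptive tests of linear hypotheses by model selection*, Ann. Statist., **31**, 225–251.

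[2] E. Coudin and J.-M. Dufour (2009), *Finite-sample distribution-free inference in linear median regressions under heteroscedasticity and non-linear dependence of unknown form*, Econom. J., **12**, S19–S49.

[3] V. H. de la Peña (1999), *A general class of exponential inequalities for martingales and ratios*, Ann. Probab., **27**, 537–564.

[4] C. Durot and Y. Rozenholc (2006), *An adaptive test for zero mean*, Math. Methods Statist., **15**, 26–60.

[5] B. Efron (1967), *The two sample problem with censored data*, Proc. Fifth Berkeley Symp., **4**, 831–853.

[6] G. Gayraud and C. Pouet (2005), *Adaptive minimax testing in the discrete regression scheme*, Probab. Theory Rel. Fields, **133**, 531–558.

[7] A. Guay and E. Guerre (2006), *A data-driven nonparametric specification test for dynamic regression models*, Econometric Theory, **22**, 543–586.

[8] E. Guerre and P. Lavergne (2005), *Data-driven rate-optimal specification testing in regression models*, Ann. Statist., **33**, 840–870.

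[9] Yu. I. Ingster (1993), *Asymptotically minimax hypothesis testing for nonparametric alternatives. I*, Math. Methods Statist., **2**, 85–114.

[10] S. Kotekal and S. Kundu (2023), *Optimal heteroskedasticity testing in nonparametric regression*, arXiv:2310.12424.

[11] R. Labouriau (2026), *Inference functionals and observation operators for distributional statistical models*, arXiv:2605.19189.

[12] C. Marteau and T. Sapatinas (2016), *Minimax signal detection under weak noise assumptions*, arXiv:1611.09008.

[13] A. Ramdas, J. Ruf, M. Larsson and W. Koolen (2020), *Admissible anytime-valid sequential inference must rely on nonnegative martingales*, arXiv:2009.03167.

[14] A. Rohde (2008), *Adaptive goodness-of-fit tests based on signed ranks*, Ann. Statist., **36**, 1346–1374.

[15] V. G. Spokoiny (1996), *Adaptive hypothesis testing using wavelets*, Ann. Statist., **24**, 2477–2498.
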